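# Best and Worst Supports in Oracle Large-System Compressed Sensing - Sharp Asymptotics of the Bayesian Cramér-Rao Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—For noisy compressed sensing with an $M\times N$ random dictionary, Boyer, Couillet, Fleury and Larzabal found the limit of the normalized oracle Bayesian Cramér-Rao Bound (BCRB) on a support of size $K$. We determine how far the best and the worst of all supports depart from their approximation. The setting is as follows: (i) the dictionary has i.i.d. sub-Gaussian entries; (ii) $K/M\to\alpha\in(0,1)$ and $\limsup K/N<1$; (iii) the noise level is fixed; and (iv) the amplitudes are independent with identical dispersion. We prove that the limit holds uniformly over supports if and only if $\log N=o(K)$. When $K/N$ has a positive limit, the extreme deviations of the unnormalized bound are asymptotic to $\pm\sqrt K$ times a constant given by a Parisi formula. When $K/N\to0$ and $\log N=o(K)$, they are asymptotic to $\pm\sqrt{K\log(N/K)}$ times a closed-form constant. For Gaussian dictionaries with $\log N$ proportional to $K$, both extremes are given by a variational formula. The same results hold for the oracle linear minimum mean-square-error (LMMSE) estimator.

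## I. INTRODUCTION

In compressed sensing (CS), a dictionary is usually drawn once and then used for every signal. A performance benchmark should therefore describe all the supports that this one dictionary may meet. The standard benchmark is the error of an oracle that knows the support.

Boyer, Couillet, Fleury and Larzabal [1, Props. 3.3 and 3.7] gave a deterministic equivalent of the oracle BCRB for a fixed support, with error $o(K)$. They extended it to any prior on the support [1, Prop. 3.9]. If the prior may depend on the realized dictionary, this extension requires uniformity over $\binom NK$ supports.

A fixed support is now well understood. The limit of the exact Bayes risk is known for i.i.d. amplitudes [2]. The BCRB is a linear spectral statistic, so it has Gaussian fluctuations of order one [3]–[5], and finitely many overlapping supports fluctuate jointly [6], [7].

Less is known about all supports at once. Restricted isometry constants control the oracle error up to constant factors [8]. For entries satisfying a log-Sobolev inequality, the concentration bounds of [9] and a union bound give deviations of order at most $\sqrt{K\log(eN/K)}$. This route was used for log-determinants in [10], which is the closest earlier work. We know of no earlier matching lower bound or exact constant.

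For sub-Gaussian dictionaries with $K/M\to\alpha\in(0,1)$, and amplitudes with identical dispersion, we prove the following.

- If $K/N\to p\in(0,1)$, as in [1], the extreme deviations are $\pm\sigma^2(\mathcal P+o(1))\sqrt K$. Here $\sigma^2$ is the noise variance and $\mathcal P>0$ is the ground-state energy of an explicit spin glass (Proposition 3.8).
- If $K/N\to0$ and $\log N=o(K)$, they have a closed-form equivalent (Proposition 3.9).
- Uniform convergence holds exactly when $\log N=o(K)$ (Proposition 3.10).
- If $(\log N)/K\to\nu\in(0,\infty)$ and the dictionary is Gaussian, the two extremes solve a variational problem (Proposition 3.11).

For unequal dispersions we prove only the upper bound on the deviations (Proposition 3.6).

Parisi constants are known for subset problems whose objective is linear in the random matrix [11], [12]. The BCRB is nonlinear, and our main step is to compare its extremes with those of a Gaussian field. We combine soft-maximum interpolation [13], used for functionals of Gaussian variables in [14], with a resampling identity in the spirit of [15]. The difficulty is that one dictionary entry can change the weights of exceptional supports by a large factor. An entropy argument controls these supports (Lemma 3.4).

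Section II fixes the model, and Section III contains the results on the BCRB. Section IV treats the oracle LMMSE estimator. Section V compares dictionary ensembles.

## II. THE COMPRESSED SENSING FRAMEWORK

Let $\Omega$ be the set of $K$-subsets of $\{1,\dots,N\}$. For $S\in\Omega$, let $H_S$ consist of the corresponding columns of the $M\times N$ dictionary $H$. The oracle observes
$$y=H_S\theta_S+n,\qquad n\sim\mathcal N(0,\sigma^2I_M).$$
We make three assumptions.

- $A_1$. The amplitudes are independent and centered. The diagonal matrix $D_S$ of their Fisher informations, multiplied by $\sigma^2$, is deterministic with entries in a fixed interval $[d_-,d_+]\subset(0,\infty)$. *Identical dispersion* means $D_S=\omega I_K$ for a fixed $\omega>0$. For the generalized normal prior of [1], $\omega=g_\beta\,\mathrm{SDR}_\beta/\mathrm{SNR}$ in the notation used there.
- $A_2$. The entries of $H$ are $H_e=X_e/\sqrt M$, indexed by $e=(a,i)$. The $X_e$ are independent copies of a fixed real sub-Gaussian variable $X$ with mean $0$ and variance $1$. We put $\kappa=\mathbb EX^4-3\ge-2$.
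- $A_3$. The dimensions $M,N$ depend on $K\to\infty$, with $K/M\to\alpha\in(0,1)$ and $\limsup K/N<1$.

The conditional and global BCRBs of [1] are
$$\mathcal C_S=\sigma^2F_S,\qquad F_S=\operatorname{Tr}(H_S^TH_S+D_S)^{-1},\qquad \mathcal C_\Omega=\sum_S\Pr(S)\,\mathcal C_S.$$
The deterministic equivalent of $F_S/K$ is the positive solution $m_S$ of
$$m_S=\frac1K\operatorname{Tr}\Big(\frac{I_K}{1+(K/M)m_S}+D_S\Big)^{-1}.\tag{1}$$
This is [1, (41)], with the aspect ratio oriented as in [1, (50)]. We study
$$\Delta^\pm=\max_{S\in\Omega}\ \pm(F_S-Km_S).$$
Thus $\sigma^2\Delta^+$ and $\sigma^2\Delta^-$ are also the largest upward and downward errors in the approximation of $\mathcal C_\Omega$, over all support priors.

Put $L=\log|\Omega|\asymp K\log(eN/K)$. Constants $C,c>0$ may change from line to line, but do not depend on $K$ or on the supports. Unmarked norms and Lipschitz constants refer to the Frobenius norm. We write $\partial_e=\partial/\partial H_e$, and $\mathbb E_e,\operatorname{Cov}_e$ integrate over $X_e$ alone. Standard concentration and entropy inequalities are taken from [16].

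## III. ASYMPTOTIC BAYESIAN LOWER BOUNDS OVER ALL SUPPORTS

### A. Comparison with a Gaussian field

*1) A covariance identity:* Call a function $\Psi$ on $\mathbb R^{M\times K}$ *regular* if:

- (R1) $\|\nabla\Psi\|\le C\sqrt K$, and $\nabla\Psi$ is $C$-Lipschitz;
- (R2) $|\partial_e^2\Psi|+|\partial_e^3\Psi|\le C$, and the array $(\partial_e^2\Psi)_e$ is $C\sqrt M$-Lipschitz;
- (R3) $\mathbb E|\partial_e\Psi(H_S)|^4\le C/M^2$.

*Lemma 3.1:* As a function of $H_S$, $F_S$ is regular and $\|\nabla F_S\|_{\rm op}\le C$. There is a regular function $U_S$ of $H_S$ such that, for every bounded function $\Psi$ of $H$,
$$\operatorname{Cov}(F_S,\Psi)=\sum_e\mathbb E\operatorname{Cov}_e(U_S,\Psi).\tag{2}$$

**Proof** Write $A=H_S$ and $R=(A^TA+D_S)^{-1}$, so that $\nabla F_S=-2AR^2$. The matrices $R$, $AR$ and $ARA^T$ have bounded operator norms. Their differentials in a direction $E$ are sums of terms $\pm PEP'$ and $\pm PE^TP'$, where $P,P'$ are products of these matrices, their transposes and identities. Every such product is therefore bounded in operator norm and $C$-Lipschitz. This gives (R1).

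It also shows that $\partial_{ai}^2F_S$ is a fixed linear combination of terms $P_{aa}P'_{ii}$ and $P_{ai}P'_{ai}$, which gives (R2).

Let $r^T$ be row $a$ of $A$, and let $R_a$ be computed without that row. The Sherman–Morrison formula gives
$$|\partial_{ai}F_S|\le C\big(|(R_ar)_i|+|(R_a^2r)_i|\big).$$
Since $r$ is independent of $R_a$, (R3) follows.

Next, form $A_t$ by independently keeping each entry of $A$ with probability $e^{-t}$ and resampling it otherwise. Set
$$U_S(A)=\int_0^\infty\big(\mathbb E[F_S(A_t)\mid A]-\mathbb EF_S\big)\,dt.$$
The resampling semigroup has generator $\sum_e(\mathbb E_e-I)$. Hence $F_S-\mathbb EF_S=\sum_e(U_S-\mathbb E_eU_S)$, which implies (2).

The $k$-th derivative of the integrand in entry $e$ is $\mathbb E[1_{\{e\text{ kept}\}}\partial_e^kF_S(A_t)\mid A]$. By Cauchy–Schwarz, the integrand inherits the norm and Lipschitz bounds in (R1)–(R3) with a factor $e^{-t/2}$. Integrating in $t$ shows that $U_S$ is regular. ∎

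*2) Estimates uniform in the support:* In the rest of Section III-A we assume $\log N=o(K)$, that is, $L=o(K^2)$. Define
$$\tau_r^2=\max_{i\le N}\frac1M\sum_aX_{ai}^2\,1_{\{|X_{ai}|>r\}}.$$
By Bernstein's inequality, each moment of $\tau_0$ is bounded, and $\lim_{r\to\infty}\limsup_K\mathbb E\tau_r^2=0$.

*Lemma 3.2:* Consider $e^{o(K^2)}$ functions $\Psi_j$, each depending on at most $2K$ columns of $H$ and each $(C/\sqrt K)$-Lipschitz. Then $\mathbb E\max_j|\Psi_j-\mathbb E\Psi_j|\to0$.

**Proof** Clipping all $X_e$ to $[-r,r]$ changes each $\Psi_j$ by at most $C\tau_r$. After clipping, $\Psi_j$ has oscillation at most $Cr$, and changing $\delta MK$ entries changes it by at most $Cr\sqrt\delta$. By concentration in Hamming distance, it is within $Cr\sqrt\delta$ of its median except with probability $2e^{-c\delta^2K^2}$. Take a union bound, and let $K\to\infty$, $\delta\to0$ and $r\to\infty$, in that order. ∎

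Let $u_{S,e}$ and $\tilde u_{S,e}$ be $M^{-1/2}\partial_eF_S$ and $M^{-1/2}\partial_eU_S$, evaluated with entry $e$ set to zero. Let $C_0$ bound the derivatives in (R2). Put
$$w_{S,e}=|u_{S,e}|+|\tilde u_{S,e}|+C_0/M$$
if $e$ lies in a column of $S$, and $w_{S,e}=0$ otherwise. Note that $w_{S,e}$ does not depend on $X_e$. Finally, put
$$\Gamma_{ST}=\sum_e\operatorname{Cov}_e(U_S,F_T),\qquad \Sigma_{ST}=\operatorname{Cov}(F_S,F_T).$$
By (2), $\mathbb E\Gamma_{ST}=\Sigma_{ST}$.

*Lemma 3.3:* We have $\max_S\sum_ew_{S,e}^2\le C(1+\tau_0^2)$ and $\Sigma_{SS}\le C$. For $\eta>0$ and $0<\lambda=o(M)$,
$$\mathbb E\max_S\sum_ew_{S,e}^2\,1_{\{\lambda w_{S,e}>\eta\}}\to0,\qquad \mathbb E\max_{S,T}|\Gamma_{ST}-\Sigma_{ST}|\to0.\tag{3}$$

**Proof** On the columns of $S$, (R2) gives
$$w_{S,e}\le\hat w_{S,e}:=CM^{-1/2}\big(|\partial_eF_S|+|\partial_eU_S|+|H_e|+M^{-1/2}\big).$$
By (R1), $\|\hat w_S\|^2\le C(1+\tau_0^2)$. Since $|\operatorname{Cov}_e(U_S,F_S)|\le Cw_{S,e}^2$, the first two claims follow.

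The function $\|(\hat w_S-\eta/(2\lambda))_+\|$ is $(C/\sqrt K)$-Lipschitz. By (R3), its second moment is at most $C\lambda^2/(\eta M)^2\to0$. Lemma 3.2 shows that its maximum over $S$ tends to zero in probability. The moment bounds on $\tau_0$ upgrade this to $L^2$ convergence, which proves the first limit.

Let $v_{T,e}$ and $\tilde v_{S,e}$ be $\partial_e^2F_T/(2M)$ and $\partial_e^2U_S/(2M)$, again with entry $e$ set to zero. Taylor's formula in $X_e$ gives
$$\Gamma_{ST}=\tilde u_S\cdot u_T+(\tilde u_S\cdot v_T+\tilde v_S\cdot u_T)\,\mathbb EX^3+(\kappa+2)\,\tilde v_S\cdot v_T+O\big((1+\tau_0)/\sqrt M\big).$$
Fix $r\ge1$ and let $H^{[r]}$ be the clipped dictionary. Replace $u_{T,e}$ and $v_{T,e}$ by
$$M^{-1/2}\big(\partial_eF_T-H_e^{[r]}\partial_e^2F_T\big)\quad\text{and}\quad\partial_e^2F_T/(2M),$$
with derivatives evaluated at $H$. Do the same for $U_S$.

The change in coordinate $e$ is at most $Cr^2M^{-3/2}$ if $|X_e|\le r$, and at most $C|X_e|/M$ otherwise. The bilinear expression thus changes by at most $C(1+\tau_0)(\tau_r+r^2/\sqrt M)$.

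By (R1) and (R2), the new arrays have norm at most $C_r$ and are $(C_r/\sqrt K)$-Lipschitz. Apply Lemma 3.2 to the new bilinear expression, and then let $r\to\infty$. ∎

*3) The effect of one entry:* The next lemma replaces Gaussian integration by parts.

*Lemma 3.4:* Let $(f_S,g_S)$ be a finite family of functions of $x\in\mathbb R$ such that
$$|f_S(x)-u_Sx|+|g_S(x)-\tilde u_Sx|\le\varepsilon_Sx^2,\qquad0\le\varepsilon_S\le\varepsilon.$$
Let $p_S(x)\propto a_Se^{bf_S(x)}$ be probability weights, where $a_S,b>0$. Put $\pi_S=\mathbb Ep_S(X)$, $w_S=|u_S|+|\tilde u_S|+\varepsilon_S$, and
$$V=\sum_S\pi_Sw_S^2,\qquad B=\sum_S\pi_Sw_S^2\,1_{\{bw_S>\eta\}}.$$
There are $\eta_0\in(0,1)$ and $C$, depending only on the law of $X$, such that $b\varepsilon\le\eta\le\eta_0$ implies
$$\Big|\sum_S\operatorname{Cov}(g_S,p_S)-b\sum_{S,T}\mathbb E[p_Sp_T]\operatorname{Cov}(g_S,f_S-f_T)\Big|\le Cb\Big(\eta V+\frac B\eta\Big).\tag{4}$$
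All functions here are evaluated at $X$.

**Proof** Let $k_S$ be the relative entropy of the law with density $p_S/\pi_S$ with respect to the law of $X$. Put $J=\sum_S\pi_Sk_S<\infty$. Since $X$ is sub-Gaussian, the entropy inequality gives
$$|\operatorname{Cov}(f_S,p_S)|+|\operatorname{Cov}(g_S,p_S)|\le C\pi_S(w_S\sqrt{k_S}+\varepsilon k_S),\qquad\mathbb E[p_SX^2]\le C\pi_S(1+k_S).\tag{5}$$
By Jensen's inequality and $\sum_Sp_S=1$,
$$J\le\sum_S\operatorname{Cov}(p_S,\log p_S)=b\sum_S\operatorname{Cov}(p_S,f_S)\le Cb\big(\sqrt{VJ}+\varepsilon J\big).$$
Thus $J\le Cb^2V$ when $\eta_0$ is small.

Call $S$ *exceptional* if $bw_S>\eta$, and *ordinary* otherwise. Let $W(x)$ be the total weight of the exceptional indices. Then
$$\mathbb EW\le b^2B/\eta^2,\qquad\mathbb E[W(1+X^2)]\le Cb^2(B/\eta^2+V).$$
By (5), exceptional indices contribute at most $C(\sqrt{BJ}+\varepsilon J)$ to the first sum in (4). Since $|\operatorname{Cov}(g_S,f_S-f_T)|\le C(w_S^2+w_T^2)$, pairs containing an exceptional index contribute at most $CbB$ to the second term. Both amounts are within the claimed error. If there is no ordinary index, we are done.

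Otherwise write $p_S=(1-W)q_S$ for ordinary $S$, where $q$ is the conditional law on ordinary indices. For these indices, $|g_S-\mathbb Eg_S|\le C(\eta/b)(1+x^2)$. Replacing $p$ by $q$ therefore costs at most $Cb(B/\eta+\eta V)$ in the first term and $CbB$ in the second.

For ordinary $S$ we have $b|f_S(x)|\le\delta(x):=2\eta(1+x^2)$. Along the path $q^t_S\propto q_S(0)e^{tbf_S(x)}$, $0\le t\le1$, each weight stays within a factor $e^{2\delta(x)}$ of $q_S(0)$. Moreover,
$$q_S(x)-q_S(0)=b\int_0^1\sum_Tq_S^tq_T^t\,(f_S(x)-f_T(x))\,dt.$$
For small $\eta_0$, $\mathbb E[(1+X^2)^2(e^{4\delta(X)}-1)]\le C\eta$. Hence both terms of (4), computed with $q$, equal
$$b\sum_{S,T}q_S(0)q_T(0)\operatorname{Cov}(g_S,f_S-f_T)+O\Big(b\eta\sum_Sq_S(0)w_S^2\Big).$$
Finally, $\sum_Sq_S(0)w_S^2\le C\sum_S\mathbb E[q_S]w_S^2\le C(V+B)\le CV$. ∎

*Proposition 3.5:* Assume $\log N=o(K)$. Let $(G_S)$ be a centered Gaussian field with covariance $\Sigma$, and let $Z=\max_S\pm(F_S-\mathbb EF_S)$, for either sign. Then
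$$\frac{Z-\mathbb E\max_SG_S}{\sqrt L}\to0$$
almost surely and in mean.

**Proof** We treat the plus sign. The other case follows by negating $F$ and $U$. Take $G$ independent of $H$, fix $\ell>0$, and put $\lambda=\ell\sqrt L=o(M)$. Define
$$\phi(t)=\frac1\lambda\mathbb E\log\sum_S\exp\Big(\lambda\sqrt t\,(F_S-\mathbb EF_S)+\lambda\sqrt{1-t}\,G_S\Big),$$
and let $p_S$ be the associated probability weights. Gaussian integration by parts and (2) give
$$\phi'(t)=\frac1{2\sqrt t}\sum_{e,S}\mathbb E\operatorname{Cov}_e(U_S,p_S)-\frac\lambda2\,\mathbb E\sum_{S,T}p_Sp_T(\Sigma_{SS}-\Sigma_{ST}).$$
For each $e$, apply Lemma 3.4 conditionally on $G$ and the other entries, with $b=\lambda\sqrt t$ and $\varepsilon=C_0/M$. Neither $w_{S,e}$ nor $\operatorname{Cov}_e(U_S,F_T)$ depends on $X_e$. We may therefore sum over $e$ under the same weights $p_S$, which yields
$$\frac{|\phi'(t)|}{\lambda}\le\mathbb E\max_{S,T}|\Gamma_{ST}-\Sigma_{ST}|+C\eta+\frac C\eta\,\mathbb E\max_S\sum_ew_{S,e}^2\,1_{\{\lambda w_{S,e}>\eta\}}.$$
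By (3), and since $\eta$ is arbitrary, $\phi(1)-\phi(0)=o(\sqrt L)$. Each endpoint is within $L/\lambda=\sqrt L/\ell$ of the corresponding expected maximum. Letting $\ell\to\infty$ gives $\mathbb EZ=\mathbb E\max_SG_S+o(\sqrt L)$.

It remains to show that $Z$ concentrates. Let $Z^e$ be its value after $X_e$ is replaced by an independent copy $X_e'$. Put $\mathcal V=\sum_e(Z-Z^e)_+^2$. If $S$ attains the maximum, then
$$(Z-Z^e)_+\le C\hat w_{S,e}(1+|X_e|)(1+X_e'^2).$$
Consequently $\mathbb E\mathcal V^2\le C\log^2(MN)$. For $Y=(Z-\mathbb EZ)^2$, the Efron–Stein inequality and exchangeability give $\mathbb EY\le\mathbb E\mathcal V$ and
$$\operatorname{Var}Y\le\sum_e\mathbb E\big[(Y-Y^e)^21_{\{Z>Z^e\}}\big]\le8\,\mathbb E[Y\mathcal V]+2\,\mathbb E\mathcal V^2.$$
Hence $\mathbb EY^2/L^2\le C\log^2(MN)/L^2\le C(\log K)^2/K^2$. This is summable in $K$, so the Borel–Cantelli lemma applies. ∎

### B. Asymptotic analysis

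*1) Arbitrary dispersion:* We first obtain a uniform and quantitative form of [1, Prop. 3.3].

*Proposition 3.6:* Under $A_1$–$A_3$, $|\mathbb EF_S-Km_S|\le C$ for all $S$. If also $\log N=o(K)$, then almost surely, for all large $K$,
$$\max_{S\in\Omega}\Big|\frac{F_S}K-m_S\Big|\le C\sqrt{\frac{\log(eN/K)}K}.$$

**Proof** Let $d_i$ be the entries of $D_S$ and $h_i$ the columns of $H_S$. Put $P=(I+H_SD_S^{-1}H_S^T)^{-1}$, let $P_i$ be computed without $h_i$, and let $\bar\gamma=\mathbb E\operatorname{Tr}P/M$. With $R$ as in Lemma 3.1,
$$R_{ii}=\frac1{d_i+h_i^TP_ih_i},\qquad\operatorname{Tr}P=M-K+\sum_id_iR_{ii}.$$
Since $|\operatorname{Tr}P-\operatorname{Tr}P_i|\le1$, these traces have variance $O(M)$. So $h_i^TP_ih_i$ has mean $\bar\gamma+O(1/M)$ and variance $O(1/M)$. Taylor's formula gives $\mathbb ER_{ii}=(d_i+\bar\gamma)^{-1}+O(1/M)$, and therefore
$$\bar\gamma+\frac1M\sum_i\frac{\bar\gamma}{d_i+\bar\gamma}=1+O(1/M).$$
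The left side has slope at least one in $\bar\gamma$. By (1), it equals one at $(1+(K/M)m_S)^{-1}$. This proves the first claim.

The second follows from Proposition 3.5 and $\mathbb E\max_SG_S\le\sqrt{2L\max_S\Sigma_{SS}}$. ∎

*2) Identical dispersion:* From now on $D_S=\omega I_K$. Let $\psi\in(0,1)$ be the smaller root of
$$\alpha\psi^2-(1+\alpha+\omega)\psi+1=0.$$
Then $m_S$ does not depend on $S$ and converges to $m(\omega)=(1-\psi)/\omega$. The limit in [1, Prop. 3.7] is $\sigma^2m(\omega)$. Define
$$\xi(q)=\frac{\alpha\psi^4\,q}{(1-\alpha\psi^2)^2}\Big(\kappa+\frac2{(1-\alpha\psi^2q)^2}\Big),\qquad0\le q\le1.\tag{6}$$
This power series has nonnegative coefficients, with $\xi(0)=0$ and $\xi(1)>0$.

Covariances of overlapping Wishart matrices were computed in [7]. We derive the case we need by the martingale method of [3].

*Lemma 3.7:* Uniformly in $S,T\in\Omega$, $\Sigma_{ST}=\xi(|S\cap T|/K)+o(1)$.

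**Proof** Put $Q=(H_SH_S^T+\omega I)^{-1}$ and $\mathcal L_S(\omega)=-\log\det Q$. Then $\mathcal L_S'(\omega)-F_S$ is deterministic. Let $Q_i$ omit column $i$.

The preceding proof gives $\operatorname{Tr}Q/M\to g$ in $L^2$, where
$$1/g=\omega+\alpha/(1+g),\qquad\psi=g/(1+g).$$
Also $Q_{aa}\to g$ in $L^2$. Indeed, the rows are exchangeable, and removing a column changes $Q_{aa}$ by $O(1/M)$ in $L^2$, so Efron–Stein applies.

Reveal the columns of $S\cap T$ first, and let $\mathbb E^i$ condition on the first $i$ of them. The $i$-th martingale difference of $\mathcal L_S$ is
$$(\mathbb E^i-\mathbb E^{i-1})\log(1+h_i^TQ_ih_i)=\frac{h_i^T(\mathbb E^iQ_i)h_i-\operatorname{Tr}(\mathbb E^iQ_i)/M}{1+g}+o_{L^2}(M^{-1/2}).$$
For symmetric matrices $A,B$,
$$\operatorname{Cov}(h_i^TAh_i,h_i^TBh_i)=M^{-2}\Big(2\operatorname{Tr}AB+\kappa\sum_aA_{aa}B_{aa}\Big).$$
We thus need $\chi=\mathbb E\operatorname{Tr}(Q\tilde Q)/M$, where $\tilde Q$ has parameter $\tilde\omega$, the two matrices share $tM$ columns, and their other columns are independent. Start from
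$$\operatorname{Tr}\tilde Q=\omega\operatorname{Tr}Q\tilde Q+\sum_lh_l^T\tilde QQh_l,$$
and remove $h_l$ from each resolvent that contains it. This gives
$$\tilde g=\chi\Big(\omega+\frac{\alpha-t}{1+g}+\frac t{(1+g)(1+\tilde g)}\Big)+o(1),\qquad\text{so}\qquad\chi=\frac{g\tilde g}{1-t\psi\tilde\psi}+o(1).$$
Summing over the $qK$ common columns, we obtain, uniformly in $q$,
$$\operatorname{Cov}(\mathcal L_S(\omega),\mathcal L_T(\tilde\omega))=-2\log(1-\alpha q\psi\tilde\psi)+\kappa\alpha q\psi\tilde\psi+o(1).\tag{7}$$

To differentiate (7), note that $\partial_\omega^2\log(1+h_i^TQ_ih_i)$ is a Lipschitz function of the three forms $h_i^TQ_i^kh_i$, $k\le3$, on their range. Each form has conditional variance $O(1/M)$. Efron–Stein gives $\operatorname{Var}\mathcal L_S''\le C$, locally uniformly in $\omega$. Centered difference quotients of $\mathcal L_S$ therefore approximate $F_S-\mathbb EF_S$ in $L^2$, uniformly in $K$.

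We may now apply $\partial_\omega\partial_{\tilde\omega}$ to the limit in (7). Since $d\psi/d\omega=-\psi^2/(1-\alpha\psi^2)$, the result at $\tilde\omega=\omega$ is (6). ∎

If two centered Gaussian fields on $\Omega$ have covariances within $\delta$ of each other, their expected maxima differ by at most $2\sqrt{\delta L}$ [13]. Let $G^\xi$ have covariance $\xi(|S\cap T|/K)$. For $\log N=o(K)$, Propositions 3.5 and 3.6 and Lemma 3.7 give
$$\Delta^\pm=\mathbb E\max_SG_S^\xi+o(\sqrt L)\quad\text{almost surely and in mean}.\tag{8}$$
Since $\xi(q)\le q\,\xi(1)$, Slepian's inequality and the Gaussian maximal inequality give, for independent standard normal $z_i$,
$$\sqrt{\frac{\xi(1)}K}\ \mathbb E\max_S\sum_{i\in S}z_i\ \le\ \mathbb E\max_SG_S^\xi\ \le\ \sqrt{2\xi(1)L}.\tag{9}$$

*a) Proportional regime:* Let $\mathsf q$ be a step function on $[0,1)$, equal to $q_l$ on $[t_l,t_{l+1})$, where
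$$0=t_0<\dots<t_{k+1}=1,\qquad0=q_{-1}\le q_0\le\dots\le q_k.$$
For $x\in\mathbb R$, set
$$Y_k=\log\Big(1+\exp\Big(x-\frac{q_k}2+\sum_{l=0}^k\sqrt{q_l-q_{l-1}}\,z_l\Big)\Big),\qquad Y_{l-1}=\frac1{t_l}\log\mathbb E_{z_l}e^{t_lY_l}\quad(1\le l\le k),$$
and $\Phi(\mathsf q,x)=\mathbb EY_0$. Write $\zeta^*(a)=\sup_{b\ge0}(ab-\zeta(b))$.

We use the Parisi formula of [17, Thm. 1.1], which builds on [18], for spins in $\{0,1\}$. Let $\zeta$ be a polynomial with nonnegative coefficients and $\zeta(0)=0$, so that $\zeta$ is convex on $[0,\infty)$. Let $\mathcal H$ be a centered Gaussian field on $\{0,1\}^N$ with covariance $N\zeta(s\cdot s'/N)$, and write $|s|=\sum_is_i$. Then
$$\frac1N\mathbb E\log\sum_se^{\mathcal H(s)-\frac N2\zeta(|s|/N)+x|s|}\ \to\ \Lambda(x):=\inf_{\mathsf q}\Big\{\Phi(\mathsf q,x)+\frac12\int_0^1\zeta^*(\mathsf q(t))\,dt\Big\}.\tag{10}$$

*Proposition 3.8:* Assume $A_1$–$A_3$, identical dispersion, and $K/N\to p\in(0,1)$. Then $\Delta^\pm/\sqrt K\to\mathcal P$ almost surely and in mean, where
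$$\mathcal P=\lim_{n\to\infty}\ \inf_{\mathsf q,x}\Big\{\frac{\Phi(\mathsf q,x)-px}{np}+\frac n2\Big(\xi_n(1)+\int_0^1\xi_n^*\big(\mathsf q(t)/n^2\big)\,dt\Big)\Big\}\tag{11}$$
and $\xi_n$ is the Taylor polynomial of $\xi$ at $0$ of degree $n$. Moreover,
$$\frac{\varphi(z_p)}p\le\frac{\mathcal P}{\sqrt{\xi(1)}}\le\sqrt{\frac{2h(p)}p}.\tag{12}$$
Here $\varphi$ is the standard normal density, $z_p$ is its upper $p$-quantile, and $h$ is the binary entropy in nats.

**Proof** Fix $n\ge2$ and apply (10) with $\zeta(b)=n^2p\,\xi_n(b/p)$. We must impose the constraint $|s|=K$. To do so we use a differentiability argument, as in [19].

The recursion for $Y_l$ preserves the inequalities $0\le\partial_xY_l\le1$ and $\partial_x^2Y_l\le\partial_xY_l(1-\partial_xY_l)$. So $\Lambda(x)-x^2/8$ is concave. Since $\Lambda$ is also convex, it is differentiable. Since $\Lambda(x)-\max(x,0)$ is bounded, some $x_0$ satisfies $\Lambda'(x_0)=p$.

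Fix $\delta>0$. Chernoff's bound, using (10) on both sides of $x_0$, shows that the configurations with $\big||s|/N-p\big|>\delta$ have upper limiting free energy strictly below $\Lambda(x_0)$. The logarithm of each partial sum in (10) has standard deviation $O(\sqrt N)$. The remaining configurations therefore have limiting free energy $\Lambda(x_0)$.

Map each of them to a nearest configuration with $|s|=K$. For large $N$ this changes at most $2\delta N$ coordinates, and each fibre has at most $e^{h(2\delta)N}$ points. The expected largest change of the exponent is $O_n(\sqrt\delta\,N)$, by the Gaussian maximal inequality. Letting $\delta\to0$ yields
$$\frac1N\mathbb E\log\sum_{|s|=K}e^{\mathcal H(s)}\to\frac{\zeta(p)}2+\Lambda(x_0)-px_0=\frac{\zeta(p)}2+\inf_x\{\Lambda(x)-px\}.$$
Since $\zeta^*(a)=n^2p\,\xi_n^*(a/n^2)$, this limit divided by $np$ is the infimum in (11).

On $\{|s|=K\}$, the field $\mathcal H/(n\sqrt K)$ has covariance $\xi_n(|S\cap T|/K)+o(1)$. A log-sum exceeds the maximum by at most $L$. Hence all limit points of $\mathbb E\max_SG_S^\xi/\sqrt K$ lie within
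$$C/n+C\sqrt{\xi(1)-\xi_n(1)}$$
of that infimum. Letting $n\to\infty$ proves that both limits exist and agree. Now (8) gives the convergence of $\Delta^\pm/\sqrt K$, and (9) gives (12). ∎

*b) Highly sparse regime:* Here the two bounds in (9) meet.

*Proposition 3.9:* Assume $A_1$–$A_3$, identical dispersion, $K/N\to0$ and $\log N=o(K)$. Then, almost surely and in mean,
$$\frac{\Delta^\pm}{\sqrt{2K\log(N/K)}}\to\sqrt{\xi(1)}=\frac{\sqrt\alpha\,\psi^2}{1-\alpha\psi^2}\sqrt{\kappa+\frac2{(1-\alpha\psi^2)^2}}.$$

**Proof** We have $L\sim K\log(N/K)$. In the lower bound of (9), form $K$ disjoint groups of $\lfloor N/K\rfloor$ indices and select the largest $z_i$ in each. Every selected value has mean $(1+o(1))\sqrt{2\log(N/K)}$. Conclude by (8). ∎

*c) Exponentially large dictionaries:* The condition $\log N=o(K)$ cannot be weakened.

*Proposition 3.10:* Assume $A_1$–$A_3$ and identical dispersion. Then $\max_S|F_S/K-m(\omega)|\to0$ almost surely if and only if $\log N=o(K)$.

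**Proof** Sufficiency follows from Proposition 3.6. For necessity, we claim that for every sufficiently small $\nu>0$, the choice $N=\lceil e^{\nu K}\rceil$ gives
$$\liminf_K\mathbb E\Delta^+/K\ge\sqrt{\nu\,\xi(1)}.$$
Otherwise we could select $\nu_j\to0$ and increasing $K_j\ge\nu_j^{-2}$ with $\mathbb E\Delta^+<K_j\sqrt{\nu_j\xi(1)}$. This contradicts Proposition 3.9.

If $\log N\ne o(K)$, then $N\ge e^{\nu K}$ along a subsequence, for some such $\nu$. The variable $\Delta^+/K$ is bounded and increases when columns are added. It therefore cannot tend to zero in probability. ∎

For Gaussian dictionaries we can identify the new limits. By [20], the empirical spectral law of $H_S^TH_S$ satisfies a large deviation principle in the weak topology, at speed $K^2$. Its good convex rate function, on probability measures on $[0,\infty)$, is
$$\mathcal I(\mu)=\frac1{2\alpha}\int\big(t-(1-\alpha)\log t\big)\,\mu(dt)-\frac12\iint\log|t-t'|\,\mu(dt)\,\mu(dt')-c_\alpha,$$
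where $c_\alpha$ makes the minimum zero.

*Proposition 3.11:* Assume $A_1$–$A_3$, identical dispersion, Gaussian $X$, and $(\log N)/K\to\nu\in(0,\infty)$. Then, almost surely,
$$\max_S\frac{F_S}K\to\max_{\mathcal I(\mu)\le\nu}\int\frac{\mu(dt)}{t+\omega},\qquad\min_S\frac{F_S}K\to\min_{\mathcal I(\mu)\le\nu}\int\frac{\mu(dt)}{t+\omega}.$$

**Proof** We treat the maximum and call its claimed limit $x^+$. The minimum follows by changing signs. Since $L\sim\nu K^2$, the large deviation upper bound and a union bound give $\limsup\max_SF_S/K\le x^+$ almost surely.

For the lower bound, fix $x<x^+$ and $\delta,\varepsilon>0$. Let $\mathbb P$ be the law of $A=H_S$, and write $F(A)=F_S$. By convexity of $\mathcal I$, some $\mu$ has $\mathcal I(\mu)<\nu$ and $\int(t+\omega)^{-1}\mu(dt)>x$. Thus $\mathbb P(F>Kx)\ge e^{-\nu K^2}$ for large $K$.

Fix $a>\nu/\delta$, and let $\tilde{\mathbb P}$ have density
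$$\rho(A)\propto\exp\big(-aK(Kx-F(A))_+\big)$$
with respect to $\mathbb P$. Then $\rho\le e^{\nu K^2}$. With $\tilde{\mathbb P}$-probability tending to one, $F\ge K(x-\delta)$ and $\|A\|^2\le CK$.

Let $\rho_k$ be the marginal density of $k$ columns, relative to their Gaussian law. We claim that, with $\tilde{\mathbb P}$-probability tending to one,
$$\rho_{|T|}(A_T)\le e^{\nu K|T|+3\varepsilon K^2}\quad\text{for all }T\subset\{1,\dots,K\}.\tag{13}$$

First, all subsets of a given size have similar densities. By Lemma 3.1, $\log\rho$ is $CaK$-Lipschitz in nuclear norm, and hence so is each $\log\rho_k$. The law $\tilde{\mathbb P}$ is unchanged by $A\mapsto AO$, where $O$ is an independent Haar element of $SO(K)$.

Condition on $A$ with $\|A\|^2\le CK$. Deleting its singular values above $r$ changes each $\log\rho_k((AO)_T)$ by at most $CaK^2/r$. Choose $r$ so that this is below $\varepsilon K^2/2$. After the deletion, this quantity is $CarK^{3/2}$-Lipschitz in $O$, and its mean depends on $T$ only through $k=|T|$. By concentration on $SO(K)$ [21, Sec. 4.4], it is within $\varepsilon K^2/2$ of its mean except with probability $2e^{-cK^2}$. A union bound over $T$ shows that, with probability tending to one, the values of $\log\rho_k$ differ by at most $2\varepsilon K^2$ for each $k$.

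Second, some subset of each size has small density. Finner's inequality [22] implies the following for $K$ independent columns: if each $k$-subset determines an event of probability at most $u$, then all these events hold together with probability at most $u^{K/k}$. Since $\mathbb E\rho_k=1$, Markov's inequality gives, for $k\ge1$,
$$\tilde{\mathbb P}\Big(\min_{|T|=k}\rho_k(A_T)>e^{\nu Kk+\varepsilon K^2}\Big)\le e^{\nu K^2}\big(e^{-\nu Kk-\varepsilon K^2}\big)^{K/k}\le e^{-\varepsilon K^2}.$$
Together, the two steps prove (13).

Let $\mathcal G$ be the set of matrices satisfying (13) and $F\ge K(x-\delta)$. Put $Y=\sum_S\rho(H_S)1_{\mathcal G}(H_S)$, so that $\mathbb EY\sim|\Omega|$. Conditioning on the common columns shows that a pair of supports with overlap $k$ contributes at most $e^{\nu Kk+3\varepsilon K^2}$ to $\mathbb EY^2$. The fraction of such pairs is at most
$$2^K(K/N)^k=e^{-\nu Kk+o(K^2)}.$$
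Hence, for large $K$,
$$\Pr\big(\max_SF_S\ge K(x-\delta)\big)\ge(\mathbb EY)^2/\mathbb EY^2\ge e^{-4\varepsilon K^2}.$$

By (R1), $\max_SF_S$ is a $C$-Lipschitz function of the standard normal variables $X_e$, with $C$ independent of $\delta$ and $\varepsilon$. Gaussian concentration now gives $\liminf\max_SF_S/K\ge x-\delta-C\sqrt\varepsilon$ almost surely. Let $\varepsilon,\delta\to0$ and $x\uparrow x^+$. ∎

## IV. STATISTICAL ANALYSIS OF THE ORACLE LMMSE ESTIMATOR

Suppose that the amplitudes have common variance $\sigma^2\,\mathrm{SNR}$. The mean-square error of the oracle LMMSE estimator is then [1, (56)]
$$\mathcal E_S=\sigma^2\operatorname{Tr}\big(H_S^TH_S+\mathrm{SNR}^{-1}I_K\big)^{-1}.$$

*Proposition 4.1:* Under their respective assumptions, Propositions 3.8–3.11 hold for $\mathcal E_S/\sigma^2$, with $\omega$ replaced by $1/\mathrm{SNR}$. Under $A_1$–$A_3$, identical dispersion and $\log N=o(K)$, almost surely
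$$\max_S\Big|\frac{\mathcal C_S}{\mathcal E_S}-\frac{m(\omega)}{m(1/\mathrm{SNR})}\Big|\to0.$$

**Proof** Section III uses only the trace formula for $F_S$, which gives the first claim. For the second, apply Proposition 3.6 to the numerator and the denominator. ∎

For Gaussian amplitudes, $\mathcal E_S=\mathcal C_S$ is the exact oracle Bayes risk. In that case the results describe the best and worst attainable errors.

## V. APPLICATION TO THE CHOICE OF THE DICTIONARY

The limit in [1] is the same for all entry laws satisfying $A_2$. The extreme supports distinguish between them.

*Proposition 5.1:* The constants in Propositions 3.8 and 3.9 depend on the entry law only through $\kappa$, and are smallest for equiprobable $\pm1$ entries. In Proposition 3.9, the ratio of the $\pm1$ constant to the Gaussian constant is $\sqrt{1-(1-\alpha\psi^2)^2}$.

**Proof** By (6), increasing $\kappa$ adds an independent centered field to $G^\xi$. By Jensen's inequality, this cannot decrease the expected maximum. The least value $\kappa=-2$ is attained by $\pm1$ entries. The ratio follows from (6). ∎

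For example, the experiments in [1] on signals with finite rate of innovation use the ratios $\alpha=0.1$ and $p=0.05$. At these ratios and a sufficiently high fixed SNR, $\psi$ is close to $1$, and (12) gives:

| Entries | Bounds on $\mathcal P$ |
|---|---|
| Gaussian | $1.13\le\mathcal P\le1.56$ |
| $\pm1$ | $0.49\le\mathcal P\le0.68$ |

The first row also covers a Gaussian measurement matrix multiplied by any orthonormal basis.

## VI. CONCLUSION

For sub-Gaussian dictionaries with $K/M\to\alpha\in(0,1)$ and amplitudes with identical dispersion, the large-system BCRB of [1] holds simultaneously on all supports exactly when $\log N=o(K)$. Below this threshold we found the exact leading deviation of the best and worst supports, in both the proportional and the highly sparse regimes. For exponentially large Gaussian dictionaries we found the limits that replace it. We have not determined the sharp constants for unequal dispersions, or for the exact Bayes risk with non-Gaussian amplitudes.

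## REFERENCES

[1] R. Boyer, R. Couillet, B.-H. Fleury and P. Larzabal, "Large-system estimation performance in noisy compressed sensing with random support - a Bayesian analysis," *IEEE Trans. Signal Process.*, vol. 64, no. 21, pp. 5525–5535, 2016.

[2] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci. USA*, vol. 116, 2019.

[3] Z. D. Bai and J. W. Silverstein, "CLT for linear spectral statistics of large-dimensional sample covariance matrices," *Ann. Probab.*, vol. 32, 2004.

[4] A. Lytova and L. Pastur, "Central limit theorem for linear eigenvalue statistics of random matrices with independent entries," *Ann. Probab.*, vol. 37, 2009.

[5] J. Najim and J. Yao, "Gaussian fluctuations for linear spectral statistics of large random covariance matrices," *Ann. Appl. Probab.*, vol. 26, 2016.

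[6] A. Borodin, "CLT for spectra of submatrices of Wigner random matrices," *Moscow Math. J.*, vol. 14, 2014.

[7] I. Dumitriu and E. Paquette, "Spectra of overlapping Wishart matrices and the Gaussian free field," *Random Matrices Theory Appl.*, vol. 7, 2018.

[8] M. A. Davenport, J. N. Laska, J. R. Treichler and R. G. Baraniuk, "The pros and cons of compressive sensing for wideband signal acquisition: Noise folding versus dynamic range," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[9] A. Guionnet and O. Zeitouni, "Concentration of the spectral measure for large matrices," *Electron. Commun. Probab.*, vol. 5, 2000.

[10] Y. Chen, A. J. Goldsmith and Y. C. Eldar, "On the minimax capacity loss under sub-Nyquist universal sampling," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[11] A. Dembo, A. Montanari and S. Sen, "Extremal cuts of sparse random graphs," *Ann. Probab.*, vol. 45, 2017.

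[12] D. Gamarnik, A. Jagannath and S. Sen, "The overlap gap property in principal submatrix recovery," *Probab. Theory Related Fields*, vol. 181, 2021.

[13] S. Chatterjee, "An error bound in the Sudakov-Fernique inequality," arXiv preprint, 2005. See also R. J. Adler and J. E. Taylor, *Random Fields and Geometry*, Sec. 2.2. Springer, 2007.

[14] I. Nourdin, G. Peccati and F. G. Viens, "Comparison inequalities on Wiener space," *Stochastic Process. Appl.*, vol. 124, 2014.

[15] S. Chatterjee, "A new method of normal approximation," *Ann. Probab.*, vol. 36, 2008.

[16] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[17] H.-B. Chen and J.-C. Mourrat, "On the free energy of vector spin glasses with nonconvex interactions," *Probab. Math. Phys.*, vol. 6, 2025.

[18] D. Panchenko, "Free energy in the mixed $p$-spin models with vector spins," *Ann. Probab.*, vol. 46, 2018.

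[19] H.-B. Chen, "On the self-overlap in vector spin glasses," arXiv preprint, 2023.

[20] F. Hiai and D. Petz, "Eigenvalue density of the Wishart matrix and large deviations," *Infin. Dimens. Anal. Quantum Probab. Relat. Top.*, vol. 1, 1998.

[21] G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices*. Cambridge University Press, 2010.

[22] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.*, vol. 20, 1992.
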